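# What Does an Adaptive k Cost? Cube-Root and Fifth-Root Laws for Private Top-k Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Wang (2022) release an unordered top-$k$ set by privately choosing a $k$ at which the sorted counts have a large gap. The choice costs only half of the privacy budget. We ask whether adapting to the gaps is always this cheap, compared with an oracle that knows the gaps in advance but not the labels. It is not. With $n$ users, the oracle can release all top-$k$ sets whose gaps exceed $O(\log(1/\delta)/\epsilon)$ at once. Without its knowledge, the optimal threshold is $\Theta((n\log(1/\delta)/\epsilon^2)^{1/3})$. For releasing one set between the top $k_1$ and the top $k_2$, matching the oracle on every histogram takes a factor $\tilde\Theta((\epsilon n)^{1/5})$ more budget. For convex sorted counts, including power laws, a constant factor suffices. All upper bounds are independent of the number of candidates.

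## 1 Introduction

In private top-$k$ selection, each user votes for any number of candidates and we want the most popular ones. The worst-case error grows with $\sqrt k$. The StableTopK algorithm of Zhu and Wang (2022) avoids this by letting the data choose $k$. It finds one large gap, tests it, and releases the candidates above it. Being told where the gap is would help it very little.

Is that true beyond a single gap? Consider two sorted histograms:
$$\text{A: }[100,99,80,79,78,55,54,30,\dots],\qquad \text{B: }[100,97,94,91,88,85,\dots].$$
In A there are several natural values of $k$, and an analyst would want all the tiers. In B no gap stands out, but the analyst may accept any set that contains the top 10 and lies within the top 30. For both tasks, we determine the cost of not knowing the gaps beforehand.

Write $\ell=\lceil\ln(1/\delta)\rceil$. There are three contributions.

1. **All stable sets.** The optimal gap threshold is $\Theta((n\ell/\epsilon^2)^{1/3})$, against $O(\ell/\epsilon)$ for the oracle (Theorem 7).
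2. **One set in a range of ranks.** The optimal competitive ratio against the oracle is $(\epsilon n)^{1/5}$, up to powers of $\ell$ (Theorem 8). In particular, no mechanism is close to instance-optimal.
3. **Convex histograms.** One mechanism is $O(1)$-competitive on all of them (Theorem 9).

The lower bounds apply to mechanisms that read individual records, not just counts.

**Related work and novelty.** Releasing a stable answer after a private test is due to Dwork and Lei (2009) and Thakurta and Smith (2013). Carvalho et al. (2020) and Zhu and Wang (2022) apply it to top-$k$ sets, and Gu and Cai (2026) optimize the test. The closest methods that need no gap are BetweenThresholds (Bun et al., 2017) and target charging (Cohen and Lyu, 2023). They separate the candidates across one window of width $\tilde O(\sqrt N/\epsilon)$ containing $N$ candidates. Section 4 shows a polynomial improvement over that guarantee. The selection lower bounds of Chaudhuri et al. (2014) and Steinke and Ullman (2017) concern specially constructed inputs. We know of no earlier bound on the price of not knowing the gaps.

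Several ingredients are borrowed.

- Competing with an algorithm that knows the input up to relabeling follows Valiant and Valiant (2016).
- Randomizing and then correcting a few errors follows Steinke and Ullman (2016) and Ghazi et al. (2021).
- Our correction is a restricted exponential mechanism (Brown et al., 2021), and our quadratic ramp resembles that of Raz (2008).
- The lower bounds use fingerprinting (Bun et al., 2014), the group-privacy argument of Steinke and Ullman (2016), and a logarithmic prior like that of Peter et al. (2024).

## 2 Preliminary

Each user votes for a subset of $[m]$, and $h_i$ is the count of candidate $i$. Neighboring datasets differ by adding or removing one user. The sorted counts are $h_{(1)}\ge\dots\ge h_{(m)}$, and the gaps are $q_k=h_{(k)}-h_{(k+1)}$. Each of these quantities has sensitivity one. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$.

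**Symbols and notations.** The public number $n$ bounds the counts; the number of users is such a bound. Throughout, $\epsilon\le1$, $\delta\le n^{-3}$, and $n$ exceeds an absolute constant. For an interval $I$, let $N(I)=|\{i:h_i\in I\}|$. Put
$$w=\lceil C_0\ell/\epsilon\rceil,\qquad L_0=10w,$$
where $C_0$ is a large absolute constant.

**Definition 1 (Cut).** Given public ranks $k_1\le k_2<m$, let $b=h_{(k_1)}$ and $a=h_{(k_2+1)}$. A *cut* is a set that contains every $i$ with $h_i\ge b$ and no $i$ with $h_i\le a$.

A cut lies between the top $k_1$ and the top $k_2$, however ties are broken. Cuts exist exactly when $a<b$, which we assume in utility statements.

**Definition 2 (Oracle and competitive ratio).** An *$\epsilon$-oracle for $h$* is an $(\epsilon,\delta)$-DP mechanism that returns a cut with probability at least $1-\delta$ on every dataset having the same gap sequence as $h$. For $\kappa\ge1$, an $(\epsilon,\delta)$-DP mechanism is *$\kappa$-competitive* if it returns a cut with probability at least $1-\delta$ on every dataset with counts at most $n$ whose histogram has an $(\epsilon/\kappa)$-oracle.

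**Definition 3 (Plan and effective gap).** A *plan of length $L$* consists of disjoint open intervals $I_j$, each with integer endpoints and length $L$, and positive weights $v_j$ summing to one. It *fits* if every $I_j\subseteq(a,b)$ and its *energy* $\sum_jv_j^2N(I_j)$ is at most $\ell$. The *effective gap* $G$ is the largest length of a fitting plan.

By Cauchy–Schwarz, disjoint intervals in $(a,b)$ support a fitting plan exactly when
$$\sum_j 1/N(I_j)\ge1/\ell,\tag{1}$$
with $1/0=\infty$. Shrinking intervals preserves fitting, and $G\ge\max_{k_1\le k\le k_2}q_k\ge1$.

We use three standard facts.

- *Group privacy.* At distance $r$, the parameters become $(r\epsilon,re^{r\epsilon}\delta)$.
- *Exponential mechanism* (McSherry and Talwar, 2007). Given $F$ sensitivity-one scores and budget $\epsilon'$, it selects one within $(2/\epsilon')\ln(F/\beta)$ of the best, except with probability $\beta$.
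- *Advanced composition* (Dwork et al., 2010). A sequence of $r$ pure-DP steps, each with budget $c\epsilon/\sqrt{r\ell}$, is $(\epsilon/2,\delta/2)$-DP for a small absolute $c$.

## 3 Methods

Section 3.1 turns a fitting plan into a private cut. Section 3.2 identifies what the oracle can do. Sections 3.3–3.5 give the three main results.

### 3.1 Cut privately along a plan

The algorithm first includes each candidate with a probability that rises with its count. It then corrects the two ends.

**The ramp.** Take a plan of length $L_0$. Divide the middle $6w$ of each interval into three closed blocks of length $2w$, each inheriting the interval's weight. Renumber the blocks from the bottom as $B_1,B_2,\dots$, with weights $v_j$ and partial sums $V_j$. The total weight is 3.

Let $\mu$ be the first index with $V_\mu\ge1$. Let $\alpha$ be the last index $j\le\mu$ with $v_j>V_{j-1}$, where $V_0=0$, and put $B^-=B_\alpha$. Define $\theta(x)=V_\alpha$ up to the top of $B_\alpha$. For $\alpha<j\le\mu$, let $\theta$ rise linearly from $V_{j-1}$ to $V_j$ across $B_j$, and keep it constant between blocks. Up to the top of $B_\mu$, set
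$$p(x)=\theta(x)^2/(2V_\mu^2).$$

The mirror construction from the top defines $1-p$ and a block $B^+$. The two constructions share no block, since otherwise the total weight would be less than 3. Between them, set $p=1/2$.

**The correction.** Let $B$ be a block with midpoint $\tau$. For $S\subseteq U$, define
$$d(S)=\max\Big\{0,\ \max_{i\in S}(\tau-h_i),\ \max_{i\in U\setminus S}(h_i-\tau)\Big\}.$$
$\mathrm{Clean}(U,B)$ samples $S\subseteq U$ with probability proportional to $e^{-\epsilon d(S)/32}\,\mathbf 1[d(S)\le w]$. It keeps every member of $U$ above $B$ and none below $B$.

> **Algorithm 1: RampCut**
>
> **Input:** integer scores $h_i$, integer thresholds $a,b$, and a public family $\mathcal F$ of plans of length $L_0$.
>
> 1. Let $\mathrm{score}(P)$ be the largest $r\in\{1,\dots,2w\}$ such that $P$ fits after $2w-r$ is trimmed from both ends of every interval. Let it be 0 if there is no such $r$.
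> 2. Choose $P\in\mathcal F$ by the exponential mechanism with budget $\epsilon/8$.
> 3. If $\mathrm{score}(P)+\mathrm{Lap}(8/\epsilon)\le w$, return $\perp$.
> 4. Put each $i$ in $U$ independently with probability $p(h_i)$.
> 5. Return $\mathrm{Clean}(U,B^-)\cup\mathrm{Clean}(U^c,B^+)$.

**Proposition 4.** Let $h_i,a,b$ be any integer functions of the data with sensitivity one, and let $|\mathcal F|\le e^{2\ell}$. RampCut is $(\epsilon/2,\delta/2)$-DP. If some plan in $\mathcal F$ fits, it returns a cut with probability at least $1-\delta/2$.

*Proof.* Privacy is proved in Appendix A. A fitting plan has score $2w$. Except with probability $2\delta^2$, the chosen plan has score at least $2w-64\ell/\epsilon\ge3w/2$ and passes the test. A positive score places both $B^-$ and $B^+$ inside $(a,b)$, so Step 5 returns a cut for every $U$. ∎

### 3.2 What can the oracle do?

**Proposition 5.** Let $h$ have counts at most $n$, and put $c_0=1/12000$.

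(a) If $G\ge3L_0$, then $h$ has an $\epsilon$-oracle.

(b) If $G\le c_0\ell/\epsilon$, then it has none. When $b\le2a$, this remains true for mechanisms that need only succeed on datasets with the same sorted counts as $h$.

*Proof.* For (a), fix a fitting plan of length $3L_0$. The input's sorted counts are a translate of those of $h$. Adding $\mathrm{Lap}(2/\epsilon)$ to the largest count and rounding estimates the translation within $L_0$, except with probability $\delta/2$. Move the middle third of each interval by this estimate. The resulting plan fits, so Proposition 4 applies. Part (b) is proved in Appendix C.1. ∎

The next bound expresses this benchmark in terms of ordinary gaps. Suppose $h_{(j)}=\lfloor f(j)\rfloor$ for $k_1\le j\le k_2+1$, where $f$ is real and nonincreasing. Sort the differences $f(j)-f(j+1)$ as $d_1\ge d_2\ge\cdots$, and put
$$\Phi=\sum_{j\le\ell}d_j+\Big(\ell\sum_{j>\ell}d_j^2\Big)^{1/2}\le2\sqrt\ell\,\|d\|_2 .$$
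This expression is familiar from Rademacher sums (Montgomery-Smith, 1990).

**Lemma 6.** $G<3\Phi+1$.

*Proof.* Suppose a plan of length $L\ge3\Phi+1$ fits. Replace each $I_j=(x,x+L)$ by $(x+1,x+L)$. The new interval lies between $f(k_2+1)$ and $f(k_1)$. The points of $f$ divide it into at most $N(I_j)+1$ pieces, each inside a different difference. Its length exceeds $d_1$, so $N(I_j)\ge1$.

The pieces outside the $\ell$ largest differences have total length at least $2\Phi$. Their squared lengths therefore sum to at least $4\Phi^2/(N(I_j)+1)\ge2\Phi^2/N(I_j)$. Summing over the disjoint intervals gives
$$2\Phi^2\sum_j1/N(I_j)\le\sum_{j>\ell}d_j^2\le\Phi^2/\ell,$$
which contradicts (1). ∎

### 3.3 Release every stable top-$k$ set

> **Algorithm 2: AllStable**
>
> 1. Set $\Lambda=\lceil(n/(\ell L_0))^{1/3}\rceil$ and $g=2\Lambda L_0$.
> 2. Run RampCut on the scores $q_k$, with thresholds $g/2$ and $g$. Use the single plan that divides $(g/2,g)$ into $\Lambda$ intervals of equal weight. Call the resulting set of ranks $\mathcal K$, and return it if it is empty or $\perp$.
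> 3. If $\min_{k\in\mathcal K}q_k+\mathrm{Lap}(2/\epsilon)>L_0/2$, return the top-$k$ sets for all $k\in\mathcal K$. Otherwise return $\perp$.

A mechanism that knows the gaps can skip to Step 3 with $\mathcal K=\{k:q_k\ge L_0\}$. Everything beyond $O(\ell/\epsilon)$ in the next theorem is therefore the price of choosing the ranks.

**Theorem 7.** Let $\epsilon n\ge\ell^2$. Say that a mechanism *has threshold $g$* if, on every dataset with counts at most $n$ and with probability at least $1-\delta$, it lists only true top-$k$ sets and includes all those with $q_k\ge g$.

(a) AllStable is $(\epsilon,\delta)$-DP and has threshold $O((n\ell/\epsilon^2)^{1/3})$.

(b) If $m\ge n$, every $(\epsilon,\delta)$-DP mechanism needs threshold $\Omega((n\ell/\epsilon^2)^{1/3})$.

*Proof.* (a) Fix $\mathcal K$ and two neighbors. If the minimum gap is at least 2 on either one, all the top-$k$ sets in question agree, and Step 3 post-processes a Laplace test. Otherwise both tests pass with probability at most $\delta^2$. Thus Step 3 is $(\epsilon/2,\delta/2)$-DP, and composition gives privacy.

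The gaps sum to at most $n$, so at most $n/(\Lambda L_0)$ of them exceed $g/2$. The plan has energy at most $n/(\Lambda^3L_0)\le\ell$ and fits. With probability at least $1-\delta/2$, the set $\mathcal K$ contains every rank with gap at least $g$ and only ranks with gap above $L_0$. The test then passes except with probability $\delta^2$.

(b) We may assume that the threshold $g$ is an integer and $g\le n/12$. Let $M=\lfloor n/(4g)\rfloor$. Consider datasets on $M$ candidates with sorted counts
$$z_{(j)}=\lfloor4g-2g(j-1)/(M-1)\rfloor .$$
Using fixed extra users, raise candidate $i$ to $4g(i-1)+z_i$ and give it a reference candidate with count $4g(i-1)+3g$. Pad with candidates of count zero. Run the mechanism, and select $i$ if some listed set contains $i$ but not its reference.

On success, this selects every $i$ with $z_i=4g$ and none with $z_i=2g$. It is therefore a private cut of $z$ with $b=2a=4g$. Proposition 5(b) and Lemma 6 give
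$$c_0\ell/\epsilon<1+12g\sqrt{\ell/(M-1)}.$$
Since $M-1\ge n/(12g)$ and $\ell$ is large, $g^3=\Omega(n\ell/\epsilon^2)$. ∎

Ordinary composition would give (a) up to logarithmic factors. RampCut removes them.

### 3.4 Release one cut without knowing the gaps

A fitting plan may use too many intervals for us to locate them privately. We instead locate a few and subdivide them. With $\Lambda$ times the oracle's budget, we can locate about $\Lambda^2$ intervals, and subdivision makes each contribute $\Lambda^2$ times as much to (1). This competes with $\Lambda^4$ intervals, whose total length is about $\Lambda^5/\epsilon$.

> **Algorithm 3: AdaptiveCut**
>
> 1. Set $\Lambda=\lceil C\sqrt\ell\,(\epsilon n)^{1/5}\rceil$ for a large constant $C$, and $J=1+\epsilon n/\Lambda^3$. Starting at 0, form $K=\lfloor n/(3\Lambda L_0)\rfloor$ consecutive open cells of length $3\Lambda L_0$. If $K=0$, return $\perp$.
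> 2. For each power of two $j\le\min(J,K)$:
>    - Give each cell the largest score $r\in\{1,\dots,\Lambda L_0\}$ such that its middle third, extended by $r$ at both ends, is an open interval in $(a,b)$ containing at most $j\Lambda^2\ell$ candidates. Use 0 if there is no such $r$.
>    - Select $j$ distinct cells by successive exponential mechanisms, each with budget $c\epsilon/\sqrt{2J\ell}$.
>    - Divide their middle thirds into $j\Lambda$ intervals of length $L_0$ and equal weight. Call this plan $P_j$.
> 3. Run RampCut with the family $\{P_j\}$.

**Theorem 8.** Let $\epsilon n\ge\ell^2$.

(a) AdaptiveCut is $(\epsilon,\delta)$-DP and $O(\ell^{1/2}(\epsilon n)^{1/5})$-competitive.

(b) For some $m=\mathrm{poly}(n)$ and some $k_1,k_2$, every $\kappa$-competitive mechanism has $\kappa=\Omega(\ell^{-6/5}(\epsilon n)^{1/5})$. This holds even if it need only succeed with probability $0.9$.

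*Proof.* The cell scores have sensitivity one, and there are at most $2J$ selections. Advanced composition and Proposition 4 give privacy.

Suppose an $(\epsilon/\kappa)$-oracle exists, where $\kappa$ is a sufficiently large constant times $\Lambda$. Proposition 5(b) gives $G\ge6\Lambda L_0$. Every interval of a fitting plan of this length contains a cell, so the cells inside $(a,b)$ satisfy (1).

Order those cells by increasing number of candidates. For some $i$, the $i$-th cell contains at most $i\ell^2$ candidates. Otherwise the sum in (1) would be less than $(1+\ln n)/\ell^2\le1/\ell$.

Let $j\ge1$ be the least power of two with $j\Lambda^2\ge i\ell$. Then $j\le\max(1,2i\ell/\Lambda^2)\le\min(i,J)$. In round $j$, at least $j$ cells have the full score $\Lambda L_0$.

Except with probability $\delta/2$, every selection loses only $O(\ell^{3/2}\sqrt J/\epsilon)$ in score. This is less than $\Lambda L_0$, because $\Lambda^2/(\ell J)$ exceeds any fixed constant when $C$ is large. All $j$ selected cells thus have positive score. Their middle thirds lie in $(a,b)$, and $P_j$ has energy at most $j\cdot j\Lambda^2\ell/(j\Lambda)^2=\ell$. Proposition 4 proves (a).

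Part (b) is proved in Appendix C.2. ∎

**Why not hide the chosen intervals?** AdaptiveCut pays to reveal its plan, which might seem wasteful. However, a large group of tied candidates exposes the inclusion probability at its count. The output itself then shows where that probability rises. The proof of (b) turns this observation into a lower bound for every mechanism.

### 3.5 Application to convex histograms

**Theorem 9.** One $(\epsilon,\delta)$-DP mechanism returns a cut with probability at least $1-\delta$ whenever $h_{(j)}=\lfloor f(j)\rfloor$ on $[k_1,k_2+1]$ for a convex nonincreasing $f$ with $\Phi\ge6L_0$. It is $O(1)$-competitive on rounded convex histograms.

*Proof.* Appendix C.3 constructs a public family of at most $e^{2\ell}$ plans, one of which fits every such histogram. Run RampCut with that family. If an $(\epsilon/\kappa)$-oracle exists, then $c_0\kappa\ell/\epsilon<G<3\Phi+1$. For a large constant $\kappa$, this implies $\Phi\ge6L_0$. ∎

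## 4 Utility comparison

These comparisons are analytic; no experiments were run.

**Zipf counts.** Let $f(j)=n/j$, with rank range $[k,2k]$ and $k\ge\ell$. Then $\Phi=\Theta(n\sqrt\ell/k^{3/2})$. A single gap of order $\ell/\epsilon$, as StableTopK needs, exists only for $k=O(\sqrt{\epsilon n/\ell})$. Theorem 9 returns a cut up to $k=\Theta((\epsilon n)^{2/3}/\ell^{1/3})$, and no oracle reaches a larger order.

**Irregular counts.** Take $\epsilon=1$ and suppress logarithms. Form $n^{4/5}$ stretches of length $n^{1/5}$, each holding $n^{4/5}$ evenly spread candidates, and separate them by very large ties. Every gap is at most one. The single-window guarantee needs width about $n^{2/5}$, far more than one stretch. Yet the stretches satisfy (1), and AdaptiveCut succeeds.

## 5 Conclusion

Adapting to one large gap is almost free. Adapting to all large gaps costs a cube root of $\epsilon n$, and adapting to many small gaps costs a fifth root. Convexity removes the latter cost. The logarithmic factors in Theorem 8 remain open, and the constants have not been tuned for practical use.

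## Organization of the Appendix

Appendix A proves the privacy of RampCut. Appendix B proves a fingerprinting inequality for prescribed counts. Appendix C contains the remaining proofs.

## A Privacy of RampCut

Suppose a plan fits $h$. Trimming one unit from both ends of each interval makes it fit any neighbor $h'$. The scores therefore have sensitivity one, and Steps 2 and 3 cost $\epsilon/4$ together.

Fix the chosen plan. If its score is zero on either input, it is at most one on both. Both runs then return $\perp$ except with probability $\delta^2$. Assume from now on that both scores are positive. On both inputs,
$$v_j^2N(B_j)\le\ell\ \text{ for each }j,\qquad \sum_jv_j^2N(B_j)\le3\ell.\tag{2}$$

**Step 4.** If $p(h_i)\ne p(h_i')$, then $\{h_i,h_i'\}=\{x,x+1\}$ lies in one block $B_j$. By symmetry, assume $\alpha<j\le\mu$. The choice of $\alpha$ gives $\theta(x)\ge V_{j-1}\ge v_j$. Put $\rho=v_j/(2w\theta(x))\le1/(2w)$. Then
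$$p(x+1)=(1+\rho)^2p(x)\le4p(x)\le2\theta(x)^2.$$
Since $p\le1/2$ here, the change $\lambda$ in log-odds satisfies
$$\lambda\le4\rho\le2/w,\qquad p(x+1)\lambda^2\le8v_j^2/w^2.$$

The privacy loss of this coin takes two values that differ by $\lambda$. Its variance is at most $p(x+1)\lambda^2$. Its mean is a KL divergence, and is at most $p(x+1)\lambda^2/2$ by Taylor expansion in the log-odds.

By (2), the total variance and total mean are $O(\ell/w^2)$. Bernstein's inequality bounds the total loss by $O(\ell/w)\le\epsilon/8$, except with probability $e^{-2\ell}\le\delta^2$.

**Step 5.** By (2), at most $2\ell/v_\alpha^2$ candidates lie in $B^-$ on at least one input. On $B^-$ we have $p\le2v_\alpha^2$, because $V_\alpha<2v_\alpha$. Within distance one of $B^-$ we have $p\le8v_\alpha^2$.

The expected number of these candidates in $U$ is thus at most $16\ell$. By a Chernoff bound, it exceeds $100\ell$ with probability at most $\delta^2$. The same holds for $U^c$ and $B^+$. Fix $U$ outside these two events.

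On either input, Clean has at most $2^{100\ell}$ possible outputs. Its normalizers $Z,Z'$ are at least one, since some set has $d=0$. Sets with $d=w$ have total weight at most $2^{100\ell}e^{-\epsilon w/32}\le\delta^2$. Every other possible output is also possible on the other input, with weight within a factor $e^{\epsilon/32}$. Hence $Z'\le(e^{\epsilon/32}+\delta^2)Z$, and
$$\Pr_h[E]\le e^{\epsilon/16}\Pr_{h'}[E]+3\delta^2.$$

Composition gives $\epsilon/4+\epsilon/8+2\epsilon/16=\epsilon/2$, with additive error $O(\delta^2)\le\delta/2$. ∎

## B Fingerprinting with prescribed counts

Let $T\le e^\ell$ and $T/3\le t_0<t_1\le2T/3$. Let $N_t\ge100\ell$ for $t_0\le t\le t_1$. A *chain* is a uniformly random binary matrix $X$ with $T$ rows and exactly $N_t$ columns of sum $t$ for each such $t$. We call the sum of a column its *level*.

**Lemma 10.** Let $\mathcal A(X)$ output a bit $y_i$ for each column and weights $W_t\in[-1,1]$ for $t_0\le t<t_1$. Suppose $\Pr[\mathcal A(X)\in E]\le e^\ell\Pr[\mathcal A(X')\in E]+\eta$ whenever two possible matrices differ in one row. Let $\bar y_t$ be the mean of $y$ on level $t$, and let $\sigma^2=\sum_tW_t^2(1/N_t+1/N_{t+1})$. Then
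$$\mathbb E\sum_tW_t(\bar y_{t+1}-\bar y_t)\le14\sqrt{\ell\,\mathbb E\sigma^2}+T(\eta+3\delta^2).$$

*Proof.* For a row $u$, let $P_{u,t}$ be the level-$(t+1)$ columns with a one in that row. Let $Q_{u,t}$ be the level-$t$ columns with a zero there. Define
$$Z_u=\sum_tW_t\big(\operatorname{avg}_{P_{u,t}}y-\operatorname{avg}_{Q_{u,t}}y\big),$$
where an empty average is zero. Note that $|Z_u|\le T$.

*Bounding one row.* Call $u$ regular if $|P_{u,t}|\ge N_{t+1}/6$ and $|Q_{u,t}|\ge N_t/6$ for every $t$. Each size is binomial with success probability at least $1/3$. Thus $u$ is irregular with probability at most $Te^{-100\ell/24}\le\delta^2$.

Group the columns by their sum outside row $u$. Group $t$ is $P_{u,t}\cup Q_{u,t}$. Condition on the other rows and on the number of ones that row $u$ has in each group. The sets $P_{u,t}$ are then independent uniform subsets of their groups. Let $X'$ be a conditionally independent copy of $X$.

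First take $(y,W)=\mathcal A(X')$, while still computing $P_{u,t},Q_{u,t}$ from $X$. For a uniform $r$-subset of numbers in $[0,1]$, the centered average has moment generating function at most $e^{\lambda^2/(8r)}$ (Hoeffding, 1963). Center both averages in $Z_u$ at their group mean. For regular $u$, each of the two resulting sums exceeds $3\sigma\sqrt\ell$ with probability at most $e^{-3\ell}$.

Now transfer this event to $\mathcal A(X)$, separately for each pair $(X,X')$. We get $\Pr[Z_u>6\sigma\sqrt\ell]\le\eta+3\delta^2$, so
$$\mathbb EZ_u\le6\sqrt{\ell\,\mathbb E\sigma^2}+T(\eta+3\delta^2).\tag{3}$$

*Averaging the rows.* Fix $t$, and write $N=N_{t+1}$ and $p=(t+1)/T$. Then
$$\frac1T\sum_u\operatorname{avg}_{P_{u,t}}y=\sum_{i\text{ at level }t+1}\omega_iy_i,\qquad \omega_i=\frac1T\sum_{u:X_{ui}=1}\frac1{1+A_u},$$
where $A_u\sim\mathrm{Bin}(N-1,p)$ counts the ones in row $u$ among the other columns of this level.

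Put $\nu=Np$. The binomial theorem gives
$$\mathbb E\frac1{1+A_u}=\frac{1-(1-p)^N}{\nu},\qquad \mathbb E\frac1{(A_u+1)\cdots(A_u+r)}\le\nu^{-r}.$$
We also have
$$\frac1{(A+1)^2}\le\frac1{(A+1)(A+2)}+\frac3{(A+1)(A+2)(A+3)}.$$
Together these give $\operatorname{Var}\frac1{1+A_u}\le3\nu^{-3}+2e^{-\nu}\nu^{-2}\le4\nu^{-3}$.

Given the levels, the columns are independent uniform subsets. The variables $A_u$ are therefore negatively associated (Joag-Dev and Proschan, 1983), so their reciprocals $1/(1+A_u)$ have nonpositive covariances. It follows that
$$\mathbb E\omega_i=\frac{1-(1-p)^N}N,\qquad \operatorname{Var}\omega_i\le\frac{36}{TN^3}.$$

Thus $e_t=\sum_i|\omega_i-1/N|$ satisfies $\mathbb Ee_t^2\le e^{-2N/3}+36/(TN)\le37/(TN)$. There are at most $T/3$ steps, so Cauchy–Schwarz gives
$$\mathbb E\sum_t|W_t|e_t\le\sqrt{\mathbb E\sigma^2}\,\Big(\sum_tN_{t+1}\mathbb Ee_t^2\Big)^{1/2}\le4\sqrt{\mathbb E\sigma^2}.$$

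The same argument applies to $Q_{u,t}$ after complementing the entries. Hence the quantity in the lemma is within $8\sqrt{\mathbb E\sigma^2}$ of $T^{-1}\sum_u\mathbb EZ_u$. Now apply (3). ∎

## C Omitted Proofs

### C.1 Proof of Proposition 5(b)

If necessary, translate the counts so that $b\le2a$. This preserves the gaps, and $b-a\le n$. Suppose a private mechanism succeeds on all datasets with these sorted counts. Put $L=100(G+1)\le200G$, so that $6L\epsilon\le\ell/10$.

*The ends.* Consider a candidate whose count is $b-d\ge a$, with $0\le d\le2L$. Transferring $d$ votes to it from a candidate with count $b$ exchanges their counts. This takes $2d$ additions and removals. By group privacy, the candidate is selected with probability at least $1-e^{\ell/10}(1+2n)\delta\ge0.9$.

Similarly, a candidate with count in $[a,\min(b,a+2L)]$ is selected with probability at most $0.1$. These bounds force $b-a>2L$.

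*The levels.* Put $J=\lfloor(b-a)/L\rfloor\ge2$. Write each count $x\in[a,b]$ as $a+jL+r$, where $j=\min(\lfloor(x-a)/L\rfloor,J-1)$ and $0\le r<2L$. Let $N_{J+j}$ be the number of candidates with index $j$.

Divide each interval $(a+jL,a+(j+1)L)$ into 100 intervals of length $G+1$. No plan of that length fits. By (1) and Cauchy–Schwarz,
$$\sum_j1/N_{J+j}<10^{-4}/\ell.$$
In particular, every $N_{J+j}$ exceeds $100\ell$.

*The dataset.* Draw a chain with these multiplicities and $T=3J$ rows. Replace each row by $L$ identical users. Add $a-JL\ge0$ users who vote for every column. Add $2L$ users who supply the remainders $r$, assigned in label order within each level. Further fixed users supply the counts outside $[a,b]$. The sorted counts are exactly the prescribed ones.

Changing a row replaces at most $3L$ users. Lemma 10 therefore applies with $\eta=6Le^{\ell/10}\delta$. Let $y$ indicate the output set, treating $\perp$ as empty, and take $W_t=1$. The sum telescopes, giving
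$$0.8\le14\sqrt{2\cdot10^{-4}}+18ne^{\ell/10}\delta+3n\delta^2<0.3.$$
This is a contradiction. ∎

### C.2 Proof of Theorem 8(b)

Let $s=\lceil1/\epsilon\rceil$, and let $C_1$ be a large integer constant. Choose the largest multiple $\Lambda$ of 8 with $7sC_1\ell\Lambda^5\le n$. Since $\kappa\ge1$, we may assume that $\Lambda$ exceeds any fixed constant. Then $\Lambda=\Theta((\epsilon n/\ell)^{1/5})$. Set
$$N=C_1\ell\Lambda^3,\quad K=C_1\ell\Lambda^4,\quad R=n^3,\quad T=6\Lambda K,\quad \tau_c=2\Lambda(K+c)\ \ (0\le c\le K).$$

**The distribution.** There are $T$ base rows and $\Lambda$ control rows. Each row represents $s$ identical users, for at most $n$ users in total. On the base rows, draw the following independently:

- a *sparse chain* with $N$ columns at each level from $\tau_0$ to $\tau_K$;
- for each $c\ge1$, a *dense chain* with $R$ columns at each level from $\tau_{c-1}$ to $\tau_c$;
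- for each $c\ge0$, a set of $R$ *anchors* with fixed labels, whose columns are independent and uniform of level $\tau_c$.

For each $c\ge1$, independently draw $p_c$ with $\ln(2p_c)$ uniform on $[-\ell,0]$. Then draw independent bits $x_{uc}\sim\mathrm{Bernoulli}(p_c)$ for $u\in[\Lambda]$. If $x_{uc}=1$, control row $u$ votes for the columns of dense chain $c$ whose base level is at most $\tau_{c-1}+\Lambda$. Control rows cast no other votes.

Take $k_1=1$ and $k_2=m-1$. Then $a=s\tau_0$, $b=s\tau_K$, and $m=\mathrm{poly}(n)$.

**An oracle usually exists.** Call $c$ open if $\sum_ux_{uc}\ge\Lambda/8$. This has probability at least $\frac12\Pr[p_c\ge1/4]\ge1/(3\ell)$, independently across $c$. With probability at least $0.99$, there are at least $C_1\Lambda^4/8$ open indices.

For open $c$, the interval $(s\tau_{c-1},s\tau_{c-1}+s\Lambda/8)$ contains only sparse columns, and at most $N\Lambda/8$ of them. These intervals satisfy (1), so $G\ge\Lambda/(8\epsilon)$.

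Suppose $\kappa\le c'\Lambda/\ell$ for a small constant $c'$. On this event, Proposition 5(a) supplies an $(\epsilon/\kappa)$-oracle. A $\kappa$-competitive mechanism must therefore succeed with probability at least $0.89$ on our distribution. We show that this is impossible.

Randomly relabel the candidates before running the mechanism, and undo the relabeling afterwards. This makes it symmetric while preserving its guarantees. Let $y$ indicate its output, let $A_c$ be the mean of $y$ on the anchors of level $\tau_c$, and put $\Delta_c=A_c-A_{c-1}$. The sum $\sum_c\Delta_c$ lies in $[-1,1]$ and equals one on success. Hence
$$\mathbb E\sum_c\Delta_c\ge3/4.\tag{4}$$

Changing one row has privacy parameters $(4,\eta)$, where $\eta=2se^4\delta$. In particular, $T(\eta+3\delta^2)=O(n^{-2})$. The $O(\cdot)$ constants below do not depend on $C_1$.

**The increments must be spread out.** Consider a chain that receives no control votes. Given its levels, a column at level $\tau_c$ is exchangeable with any anchor at that level. Exchanging their output bits changes each $\Delta_{c''}$ by at most $1/R$. Consequently,
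$$\big|\mathbb E[\Delta_{c''}(\bar y_{\tau_c}-A_c)]\big|\le1/R.\tag{5}$$

Apply Lemma 10 to the sparse chain, with $\mathcal A$ sampling the rest of the dataset internally. Use $W_t=\Delta_c$ for $\tau_{c-1}\le t<\tau_c$. Telescoping and (5) give
$$\mathbb E\|\Delta\|_2^2-2K/R\le14\sqrt{(4\ell\Lambda/N)\,\mathbb E\|\Delta\|_2^2}+O(n^{-2}).$$
Therefore
$$\mathbb E\|\Delta\|_2^2=O\big(1/(C_1\Lambda^2)+n^{-2}\big).\tag{6}$$

**An unshifted dense chain has almost no increment.** Condition on all the control bits, and suppose $x_{uc}=0$ for every $u$. Apply the same argument to dense chain $c$, with $W_t=\Delta_c$. It gives
$$\mathbb E[\Delta_c^2\mid x]=O(\ell\Lambda/R+n^{-2})=O(n^{-2}).$$

Put $\phi_c(p)=\mathbb E[\Delta_c\mid p_c=p]$ and $p_0=e^{-\ell}/2$. At $p_c=p_0$, all these bits vanish except with probability $\Lambda\delta$. Thus
$$\sum_c\phi_c(p_0)\le K\big(O(1/n)+\Lambda\delta\big)=O(1/\Lambda).\tag{7}$$

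**Spread-out increments cannot follow the control bits.** Differentiating the Bernoulli likelihood gives
$$p\,\phi_c'(p)=\mathbb E\Big[\Delta_c\sum_u\frac{x_{uc}-p}{1-p}\ \Big|\ p_c=p\Big].$$
Integrating by parts in $\ln p$ yields
$$\mathbb E\Delta_c-\phi_c(p_0)=\sum_u\mathbb E[\Delta_cz_{uc}],\qquad z_{uc}=\ln\Big(\frac1{2p_c}\Big)\frac{x_{uc}-p_c}{1-p_c}.\tag{8}$$
Given the $p_c$, the variables $z_{uc}$ are independent, have mean zero, and satisfy $|z_{uc}|\le\ell$. Their variances are at most $2p_c\ln^2(1/(2p_c))\le1$.

Resample control row $u$ given the $p_c$, and let $\Delta'$ be the resulting increments. They have the same law as $\Delta$ and are conditionally independent of the original $z_{uc}$. Hence $\mathbb E|\sum_c\Delta_c'z_{uc}|\le(\mathbb E\|\Delta\|_2^2)^{1/2}$. Privacy now gives
$$\mathbb E\Big|\sum_c\Delta_cz_{uc}\Big|\le e^4\big(\mathbb E\|\Delta\|_2^2\big)^{1/2}+\eta K\ell.$$

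Sum over the $\Lambda$ control rows and use (6)–(8):
$$\mathbb E\sum_c\Delta_c=O\big(1/\Lambda+C_1^{-1/2}+\Lambda/n+n\ell\delta\big).$$
For large $C_1$, $\Lambda$ and $n$, this contradicts (4). Thus $\kappa>c'\Lambda/\ell$. ∎

### C.3 The plans for Theorem 9

Write $L=L_0$ and $B=\lfloor\log_2n\rfloor$. A plan is specified by a top point $x\in\{0,\dots,n\}$ and nonnegative integers $u_0,\dots,u_{B-1}$ whose sum lies in $[1,2B]$. Group $i$ divides
$$\big(x-(2^{i+1}-1)L,\ x-(2^i-1)L\big)$$
into $2^i$ intervals. They share the weight $\pi_i=u_i/\sum_ju_j$ equally, and groups of weight zero are dropped. There are at most $(n+1)\binom{3B}{B}\le(n+1)n^3\le e^{2\ell}$ plans.

Let $f$ be convex with $\Phi\ge6L$, and take $x=b$. By convexity, the differences occur in the order $d_1,d_2,\dots$ from the top.

If $\sum_{j\le\ell}d_j\ge L$, then $(b-L,b)$ lies in $(a,b)$ and contains at most $\ell$ candidates. The plan using only group 0 fits.

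Otherwise, $d_j<L/\ell$ for $j>\ell$, and $\sum_{j>\ell}d_j^2\ge25L^2/\ell$. Let $\gamma(z)$ be the length of the difference lying just below the point $f(k_1)-z$, or zero if that point is at or below $f(k_2+1)$. This function is nonincreasing. Put
$$\gamma_i=\gamma(2^{i+1}L),\qquad \rho_i=2^{i-1}\gamma_i/L.$$
The integral of $\gamma$ over a difference is the square of its length. Splitting the integral at depths $2L,4L,8L,\dots$ gives
$$25L^2/\ell\le2L^2/\ell+\sum_i2^{i+1}L\gamma_i=2L^2/\ell+4L^2\sum_i\rho_i.$$
Hence $\rho:=\sum_i\rho_i\ge4/\ell$.

If $\rho_i>0$, then $i<B$ and group $i$ lies in $(a,b)$. Its candidates have depth in $(0,2^{i+1}L)$, where all differences are at least $\gamma_i$. The group therefore contains at most $2^{i+1}L/\gamma_i$ candidates and contributes at most $\pi_i^2/\rho_i$ to the energy.

Choose $u_i=\lfloor2B\rho_i/\rho\rfloor$. These integers sum to a value in $[B,2B]$, so $\pi_i\le2\rho_i/\rho$. The energy is at most $4/\rho\le\ell$, and the plan fits. ∎
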